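\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\TC}{\mathrm{TC}}

\title{Caching Two Files: Linear Placement Is Suboptimal\\ for Every $K\ge 4$ Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst case rate of the shared-link caching problem with two files and $K$ users. Linear codes are known to be optimal for $K\le3$. We prove that these are the only such values of $K$. For every $K\ge4$ there is an interval of cache sizes $\frac1K<M\le M_K$, with $M_K\sim\frac{8}{5K}$, on which a nonlinear zero-error scheme has a lower rate than every scheme with linear placement, whatever its finite field, file size and delivery rule. On this interval we find the optimal rate under linear placement exactly. The gain from nonlinearity is small, and we determine its order: it is $\Theta((KM-1)/K^3)$. In our scheme one part of each file selects, from a sparse codebook, how the rest of that file is presented to the users.
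\end{abstract}

In the caching problem of Maddah-Ali and Niesen \cite{mn}, a server fills the caches of $K$ users before their requests are known, and later answers all requests with one broadcast. Sahraei and Gastpar \cite{sg} singled out the case of two files, many users and small caches, and showed that coding in both phases lowers the rate there. Their work leads to a basic question: what kind of code does an optimal scheme for $K$ users and two files need?

The optimal tradeoff for two files is known for $K\le3$ \cite{mn,tian}. For larger $K$ it is known when $M\le1/K$ \cite{cfl} or $M\ge2-4/K$ \cite{tian}, and for $K=4$ also when $M\ge2/3$ \cite{tc,tian}; see \cite{tun} for a recent summary. In all these cases linear codes are optimal. The schemes proposed for the remaining range \cite{sg,tc,yma,zt,gv} are linear too. For three files and three users the linear tradeoff is known \cite{cx}, but not whether a nonlinear code improves on it \cite{tun}. Nonlinear codes do help on specially designed instances of network coding and index coding \cite{dfz,ls}. Here the instance is fixed by the single number $K$.

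We use the model of \cite{mn}. The files $A$ and $B$ are independent and uniform, with $F$ bits each. User $i\in[K]=\{1,\dots,K\}$ stores a function $Z_i$ of the files of at most $MF$ bits. Each user then requests a file, and the server broadcasts at most $RF$ bits. Let $R^*(M)$ be the smallest rate that can be approached for all requests, with vanishing error probability, as $F$ grows. Let $\Rl(M)$ be the same quantity when every $Z_i$ must be a linear function of $(A,B)$ over some finite field. The broadcast and the decoders remain arbitrary.

Both curves pass through the point $(\frac1K,2-\frac2K)$ of \cite{cfl}. We write the lines through this point as
\[
L_\Gamma(M)=2-2M+\frac{KM-1}{\Gamma},
\]
so that a larger $\Gamma$ means a lower rate. For every $K\ge4$ we give explicit numbers $\Gamma_K=\frac38K^2+O(K)$ and $M_K\sim\frac8{5K}$ such that, for $\frac1K<M\le M_K$,
\[
L_{\Gamma_K+K/4}(M)\;\le\;R^*(M)\;\le\;L_{\Gamma_K+cK}(M)\;<\;L_{\Gamma_K}(M)\;=\;\Rl(M).
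\]
Here $c>0$ is an absolute constant. Consequently, linear placement attains the whole two-file tradeoff if and only if $K\le3$.

The construction starts from three bits that, together with an auxiliary variable, violate Ingleton's inequality \cite{ing}. Small violations of this kind are well known \cite{ms}. The difficulty is that one placement must serve every split of the users between the two files. A minority of the users should see the nonlinear distribution, while a majority should see nothing but subfiles shared by pairs. We obtain both properties by drawing the hidden part of the distribution from a codebook of a suitable rate.

Several ingredients come from earlier work. The delivery follows the interference elimination principle of Tian and Chen \cite{tc}, with random hashing in place of their algebraic codes. Our linear building block is the dual of the repair-by-transfer code of \cite{rbt}. Adjusting entropies through a random hash is a standard device \cite{sw,matus}. The converse uses symmetrization \cite{tian} and common information \cite{hrsv,cx}, and the subspaces that it intersects are those used for regenerating codes by Prakash and Krishnan \cite{pk}.

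Section \ref{sec:ex} explains the scheme for five users. Section \ref{sec:general} describes it in general, and Section \ref{sec:analysis} proves its correctness and computes its rate. Section \ref{sec:comparison} compares it with all linear placements and states the main theorem. Logarithms are binary.

\section{Example 1}
\label{sec:ex}

We begin with a device for three users, which we call a \emph{switch}. It has three input bits, one for each pair of users, and it gives two bits to each user. Its \emph{setting} consists of one distinguished user $l$ and two mask bits $s,s'$. If the other two users are $i<j$ and the inputs are $E_{ij},E_{il},E_{jl}$, the outputs are:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & User $i$ & User $j$ & User $l$\\ \hline
first bit & $E_{ij}$ & $E_{ij}$ & $E_{il}$\\
second bit & $E_{il}\oplus s$ & $E_{jl}\oplus s'$ & $E_{jl}$\\ \hline
\end{tabular}
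\end{center}
Let the inputs and the setting be uniform and independent. Given the setting, each user simply holds the inputs of its own two pairs.

If the setting is unknown, the three second bits are uniform and independent of the first bits $G_1,G_2,G_3$. The first bits equal $000$ or $111$ with probability $\frac14$ each, and take each other value with probability $\frac1{12}$. Hence
\begin{equation}
I(G_1;G_2)=\iota,\qquad I(G_1;G_2,G_3)=2\iota-\kappa,
\label{eq:switch}
\end{equation}
where
\[
\iota=\tfrac53-\log3\approx0.0817,\qquad \kappa=\tfrac12\log\tfrac{256}{243}\approx0.0376 .
\]
Our whole gain comes from $\kappa>0$. Indeed, let $W$ consist of $l$ and, when $l=3$, the bit $E_{12}$. Then $I(G_1;G_2|W)=I(G_3;W)=0$. So Ingleton's inequality
$I(G_1;G_2)\le I(G_1;G_2|G_3)+I(G_1;G_2|W)+I(G_3;W)$ fails by $\kappa$.

Now take $K=5$. The rest of this section is informal and ignores terms $o(n)$. Put $x=3-6\iota+\kappa$ and $\rho=x+3$. File $A$ consists of a subfile $A_{ij}$ of $\rho n$ bits for each of the ten pairs of users, and one more subfile $A_0$. Users $i$ and $j$ see $xn$ bits of $A_{ij}$ directly. The other $3n$ bits are divided among the three triples that contain $\{i,j\}$, and every triple passes its bits through $n$ switches. Each user thus has a \emph{view} $Y_i(A)$ of $4\rho n$ bits. With independent settings, \eqref{eq:switch} would give
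\begin{equation}
I(Y_1;Y_2)=(x+3\iota)n=\tfrac{\rho+\kappa}{2}\,n,\qquad
I(Y_1;Y_2,Y_3)=(2x+6\iota-\kappa)n=\rho n.
\label{eq:five}
\end{equation}
Given the settings, these two quantities are $\rho n$ and $2\rho n$. Three views therefore carry only $\frac{3\rho-\kappa}2n$ bits of information about the settings. So \eqref{eq:five} remains true if we draw the settings from a suitable codebook indexed by that many bits. We let $A_0$ be the index, which gives $F=\frac{23\rho-\kappa}{2}n$.

File $B$ is treated in the same way. User $i$ caches a random hash of $(Y_i(A),Y_i(B))$ of length $4\rho n$.

Suppose that users $1,2,3$ request $A$ and users $4,5$ request $B$. The server sends two messages.
\begin{itemize}
\item It sends $B_0,B_{12},B_{13},B_{23}$, and $B_{j4}\oplus B_{j5}$ for $j=1,2,3$. This takes $F-4\rho n$ bits.
\item It sends $(Y_4(A),Y_5(A))$, jointly compressed, followed by a hash of $A$. The length of the hash is chosen to make the total $F-3\rho n$ bits.
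\end{itemize}
User $4$ now knows $Y_4(A)$. Its cache gives it $Y_4(B)$, and hence all of $B$. User $1$ lacks $3\rho n$ bits of $A$ and $\rho n$ bits of $Y_1(B)$, so its cache determines both of its views. By \eqref{eq:five}, the view $Y_1(A)$ holds $3\rho n$ bits that are not in $(Y_4(A),Y_5(A))$, which is enough to recover $A$. The other users are symmetric. If only user $5$ requests $B$, the first message is $B_0$ together with all $B_{ij}$ for $i,j\le4$, and the second starts with $Y_5(A)$ alone.

We obtain
\[
M=\frac{8}{23-\kappa/\rho},\qquad R=2-\frac74M .
\]
We will see that every linear placement for five users satisfies $24M+17R\ge32$. On the line $R=2-\frac74M$ this says $M\le\frac8{23}$. Our point is therefore out of reach of linear placement.

\section{Formal Description of the Caching Algorithm}
\label{sec:general}

A \emph{component} is a random variable $S$ on a finite set, with rational probabilities, together with the following functions of $S$:
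\begin{itemize}
\item a view $Y_i$ for each user $i$;
\item for each nonempty proper subset $\J\subset[K]$, a variable $W_\J$ given which the views $Y_j$, $j\in\J$, are independent.
\end{itemize}
A \emph{source} is a finite list of components with nonnegative real weights. An entropy or mutual information of a source is the weighted sum of those of its components. Sources can therefore be scaled and added. We write $Y_\I=(Y_j)_{j\in\I}$.

The algorithm takes a source with $H(Y_i)=m$ for all $i$, and numbers $e_1,\dots,e_{K-1}\ge0$ with $e_k+e_{K-k}=\rho\le m$ for all $k$. We require
\begin{equation}
I(Y_i;W_\J,Y_\I)\le e_{K-k}+|\I|\,e_k
\qquad\text{whenever } |\J|=k,\ \I\subseteq\J,\ i\notin\J .
\label{eq:cond}
\end{equation}
We call $Km-H(S)$ the \emph{redundancy} of the source. Fix $\epsilon>0$ and a large integer $n$. A \emph{hash of rate} $\mu$ is a uniformly random function with $\lceil n\mu\rceil$ output bits. Different hashes are independent. We fix them in Section \ref{sec:correct}.

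\subsection{Placement Strategy}

Repeat each component of weight $x$ a number of times that is $nx+O(1)$ and is a multiple of the denominators of its probabilities. Let $\mathcal S$ be the set of strings in which every component has exactly its prescribed empirical distribution. Then $\log|\mathcal S|=nH(S)+o(n)$. We identify the files of $F=\lfloor\log|\mathcal S|\rfloor$ bits with distinct strings of $\mathcal S$, and apply $Y_i$ and $W_\J$ to strings letter by letter.

User $i$ stores a hash of rate $m$ of the pair $(Y_i(A),Y_i(B))$.

\subsection{Delivery Strategy}

If all users request the same file, the server sends that file. Otherwise it sends one message about each file. For file $A$, let $\J$ be the set of users who do \emph{not} request $A$, let $k=|\J|$, and put
\[
b_k=m-e_{K-k},\qquad
\mu_j=\big(H(Y_j|W_\J)-e_k\big)^+\quad(j\in\J),\qquad
\mu_0=H(S|W_\J)-b_k-\sum_{j\in\J}\mu_j ,
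\]
where $u^+=\max(u,0)$. We show below that $\mu_0\ge0$. The message has three parts:
\begin{enumerate}
\item the string $W_\J(A)$, described in $nH(W_\J)+o(n)$ bits;
\item a hash of $Y_j(A)$ of rate $\mu_j$, for each $j\in\J$;
\item a hash of $A$ of rate $\mu_0+\epsilon$.
\end{enumerate}
The message about $B$ is formed in the same way, with $[K]\setminus\J$ in place of $\J$.

\section{Analysis}
\label{sec:analysis}

\subsection{Correctness}
\label{sec:correct}

\begin{proposition}
\label{prop:code}
Under the assumptions of Section \ref{sec:general}, the pair
\[
M=\frac{m}{H(S)},\qquad R=2-\frac{2m-\rho}{H(S)}
\]
can be approached with zero error. If in every component $S$ is uniform on a binary vector space and all $Y_i$ and $W_\J$ are linear, then the scheme can be taken linear.
\end{proposition}

\begin{IEEEproof}
Fix $\J$ and a user $i\notin\J$, who requests $A$. Write $W=W_\J$. For every $\I\subseteq\J$ we have
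\begin{equation}
H(Y_\I|W)\ge\sum_{j\in\I}\mu_j,\qquad
H(Y_i,Y_\I|W)\ge b_k+\sum_{j\in\I}\mu_j .
\label{eq:key}
\end{equation}
To prove this we may delete from $\I$ all $j$ with $\mu_j=0$. Conditional independence then gives $H(Y_\I|W)=\sum_{j\in\I}\mu_j+|\I|e_k$, and \eqref{eq:cond} gives $H(Y_i|W,Y_\I)\ge b_k-|\I|e_k$. Both inequalities follow. The case $\I=\J$ shows that $\mu_0\ge0$.

Fix the two files. Call a string $s\in\mathcal S\setminus\{A\}$ a \emph{rival} if it produces the same message as $A$. Consider the strings $s\ne A$ with $W(s)=W(A)$ for which $\{j\in\J:Y_j(s)=Y_j(A)\}$ equals a given set $\I$. By the usual count of conditional types, there are at most $2^{nH(S|W,Y_\I)+o(n)}$ of them. At most $2^{nH(S|W,Y_\I,Y_i)+o(n)}$ of them also satisfy $Y_i(s)=Y_i(A)$. Each is a rival with probability at most
\[
2^{-n(\mu_0+\epsilon+\sum_{j\in\J\setminus\I}\mu_j)}
=2^{-n(H(S|W)-b_k-\sum_{j\in\I}\mu_j+\epsilon)} .
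\]
Sum over $\I$ and use \eqref{eq:key}. The expected number of rivals is at most $2^{n(b_k-\epsilon)+o(n)}$. The expected number of rivals with $Y_i(s)=Y_i(A)$ is at most $2^{-n\epsilon+o(n)}$.

User $i$ is among the $K-k$ users who do not request $B$. So the first two parts of the message about $B$ leave it a list of values for $Y_i(B)$ of expected size at most $2^{ne_{K-k}+o(n)}$. This list is independent of the set of rivals.

The user looks for a string $s$ that produces the message about $A$, and a value $y$ in the list, such that $(Y_i(s),y)$ hashes to its cache content. It outputs $s$. The true pair qualifies. Since $b_k+e_{K-k}=m$, the expected number of qualifying pairs with $Y_i(s)\ne Y_i(A)$ is at most $2^{-n\epsilon+o(n)}$. The error probability therefore tends to zero, uniformly in the files. Users who request $B$ are handled in the same way.

For large $n$ and any fixed pair of files, a random collection of hashes thus serves all users and all requests with probability at least $\frac12$. Draw $2F+1$ independent collections. By the union bound, with positive probability each of the $2^{2F}$ pairs of files is served by one of them. Fix such a draw. At placement the server picks a good collection and stores its index in every cache. This costs $O(\log F)$ bits and removes all errors.

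The two messages have total length $n(2H(S)-b_k-b_{K-k}+2\epsilon)+o(n)$, and $b_k+b_{K-k}=2m-\rho$. Letting $\epsilon\to0$ gives the stated rate. Condition \eqref{eq:cond} with $k=1$ gives $H(S)\ge H(Y_1,Y_2)\ge2m-\rho$. So $R\ge1$, which covers identical requests.

In the linear case, let $\mathcal S$ be the whole vector space and use random linear hashes. The same counts and collision probabilities apply to the differences between candidates and true values. The error event then does not depend on the files, so a single collection of hashes suffices.
\end{IEEEproof}

When $\rho=1$, the pair in Proposition \ref{prop:code} lies on the line $L_\Gamma$, where $\Gamma$ is the redundancy. Our task is thus to make the redundancy large subject to \eqref{eq:cond}.

\subsection{Achievable Rate}

We combine two kinds of sources. The first is linear.

\begin{lemma}
\label{lem:P}
For $1\le t\le K-1$ there is a binary linear source $P_t$ with $H(Y_i)=K-1$ and redundancy $\sum_{k=t}^{K-1}k$, in which, for $\I\subseteq\J$ and $i\notin\J$,
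\[
I(Y_i;W_\J,Y_\I)=\begin{cases}0&\text{if }|\J|<t,\\ |\I|&\text{if }|\J|\ge t.\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
Let $q\ge\binom K2$ be a power of two, and label the pairs of users by distinct elements $\alpha_{ij}\in\mathbb F_q$. Let $f$ be a uniform polynomial of degree less than $\binom t2$, with $f=0$ for $t=1$. Independently for each pair, draw $(U_{ij},U_{ji})$ uniformly subject to $U_{ij}+U_{ji}=f(\alpha_{ij})$. Put $S=(f,U)$ and $Y_i=(U_{ij})_{j\ne i}$, with weight $1/\log q$. Then $H(S)=\binom t2+\binom K2$, which gives the redundancy.

Any $\binom t2$ values of $f$ are independent and uniform, so any $t$ views are independent. For $|\J|<t$ let $W_\J$ be constant. Otherwise let it consist of $f$ and all $U_{jj'}$ with $j,j'\in\J$. Given $f$, each pair of users shares one independent uniform symbol. So the views in $\J$ are independent given $W_\J$, and $(W_\J,Y_\I)$ reveals exactly $|\I|$ symbols of $Y_i$.
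\end{IEEEproof}

The second source is built from switches. For $1\le k\le K-1$ put
\[
d_k=\iota-\frac{\kappa\,(k-1)}{2(K-2)} .
\]
These numbers are positive and strictly decreasing in $k$.

\begin{lemma}
\label{lem:N}
For $2\le r\le K-1$ and $\eta>0$ there is a source $N_r$ with $H(Y_i)=K-1$ and redundancy within $\eta$ of $\sum_{k<r}kd_k+\sum_{k=r}^{K-1}k$, in which, for $|\J|=k$, $\I\subseteq\J$ and $i\notin\J$,
\[
I(Y_i;W_\J,Y_\I)\le\begin{cases}kd_k+\eta&\text{if }k<r,\\ |\I|&\text{if }k\ge r.\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
Give each triple of users an independent switch. Let $\Phi$ be the list of settings, $E$ the list of inputs, $S=(\Phi,E)$, and $Y_i$ the list of bits given to user $i$. Each $Y_i$ is uniform on $(K-1)(K-2)$ bits and independent of $\Phi$. Given $\Phi$, each pair of users shares $K-2$ of the independent input bits.

Let $|\J|=k$ and $i\notin\J$. Among the triples that contain $i$, exactly $k(K-1-k)$ meet $\J$ once and $\binom k2$ meet it twice. By \eqref{eq:switch},
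\[
I(Y_i;Y_\J)=k(K-1-k)\iota+\tbinom k2(2\iota-\kappa)=(K-2)\,kd_k,
\]
whereas $I(Y_i;Y_\J|\Phi)=(K-2)k$. By the chain rule, every set $\T$ of $r$ users has
\begin{equation}
I(\Phi;Y_\T)=(K-2)\sum_{k<r}k(1-d_k).
\label{eq:learn}
\end{equation}
In particular $z=H(\Phi|Y_\T)$ is the same for all these sets.

We now thin out the settings. Take $\nu$ independent copies of $S$. By the Slepian--Wolf theorem \cite{sw}, with one random binning used for all $\T$, there is a function $C$ of $\Phi^\nu$ such that
\[
H(C)\le\nu z+o(\nu),\qquad H(\Phi^\nu|C,Y_\T^\nu)=o(\nu)\quad\text{for all }|\T|=r .
\]
The second property gives $H(C|Y_\T^\nu)=\nu z-o(\nu)$. Therefore
\begin{equation}
H(C)=\nu z+o(\nu),\qquad I(C;Y_\T^\nu)=o(\nu)\quad\text{for all }|\T|\le r .
\label{eq:C}
\end{equation}
The source $N_r$ has one component for each value of $C$, namely $S^\nu$ conditioned on that value. Its weight is the probability of the value divided by $\nu(K-2)$. The entropies of $N_r$ are thus conditional entropies given $C$, divided by $\nu(K-2)$. Since $Y_i^\nu$ is independent of $\Phi^\nu$, each view has entropy $K-1$.

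For $k\ge r$, let $W_\J$ consist of $\Phi^\nu$ and the inputs of all pairs inside $\J$. As in Lemma \ref{lem:P}, the views in $\J$ are then conditionally independent, and the mutual information equals $|\I|$. For $k<r$, let $W_\J=Y_\J^\nu$. By \eqref{eq:C},
\[
I(Y_i^\nu;Y_\J^\nu|C)\le I(Y_i^\nu;Y_\J^\nu)+I(C;Y_i^\nu,Y_\J^\nu)=\nu(K-2)\,kd_k+o(\nu).
\]
Finally, $H(S^\nu|C)=\nu\big(H(E)+I(\Phi;Y_\T)\big)+o(\nu)$ for $|\T|=r$. By \eqref{eq:learn}, the entropy of $N_r$ tends to $\binom K2+\sum_{k<r}k(1-d_k)$. Subtract this from $K(K-1)$ and take $\nu$ large.
\end{IEEEproof}

It remains to choose the parameters. For $K=4$ put $a=2$, $r=3$ and $(e_1,e_2,e_3)=(0,\frac12,1)$. For $K\ge5$ put
\[
h=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad r=h+1,\qquad c_k=\frac{K-k-1}{k-1}\quad(2\le k\le h),
\]
let $a$ be the largest integer in $[2,h]$ with $\sum_{k=a}^hkc_k\ge\binom{h+1}2$, and put
\[
e_k=\begin{cases}
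0&\text{if }k\le a,\\
\frac{k-a}{a(k-1)}&\text{if }a<k\le h,\\
\frac12&\text{if }k=K/2,\\
1-e_{K-k}&\text{if }k>K/2.
\end{cases}
\]
In both cases $e_k+e_{K-k}=1$. For all $K\ge4$ define
\begin{equation}
\sigma_k=\frac{1+(k-1)e_k}{k}\quad(k\ge a),\qquad \sigma_k=\sigma_a\quad(k<a),
\label{eq:sigma}
\end{equation}
and
\begin{equation}
\Gamma_K=\sum_{k=1}^{K-1}k\sigma_k,\qquad
M_K=\frac{K-1}{K(K-1)-\Gamma_K},\qquad
\Delta_K=\frac{\kappa\,(a^3-a)}{12K(K-2)} .
\label{eq:Gamma}
\end{equation}
Appendix B shows that $a$ exists, that $K/4\le a<r$, that $e_k\le\frac12$ for $k<r$, and that
\begin{equation}
\frac1a\le\sigma_1=\dots=\sigma_{r-1},\qquad
\sigma_{r-1}+\frac1K\le\sigma_r\le\dots\le\sigma_{K-1}=1 .
\label{eq:mono}
\end{equation}
It also shows that $\Gamma_K=\frac38K^2+O(K)$. Since $a^3-a\ge\frac34a^3$, we have $\Delta_K\ge\kappa K/1024$.

\begin{proposition}
\label{prop:rate}
Let $K\ge4$ and $\Gamma\in\{\Gamma_K,\ \Gamma_K+\Delta_K\}$. The rate $L_\Gamma(M)$ can be approached with zero error for
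\[
\frac1K\le M\le\frac{K-1}{K(K-1)-\Gamma}.
\]
For $\Gamma=\Gamma_K$ a linear scheme suffices.
\end{proposition}

\begin{IEEEproof}
Let $\gamma\in\{0,\frac1K\}$. Put $\sigma'_0=0$ and
\[
\sigma'_k=\sigma_k-\gamma\,d_{\max(k,a)}\quad(1\le k<r),\qquad
\sigma'_k=\sigma_k-\gamma\quad(k\ge r).
\]
By \eqref{eq:mono}, and because $d_k\in(0,1)$ is decreasing, the sequence $\sigma'_0,\dots,\sigma'_{K-1}$ is nondecreasing. So
\[
\gamma N_r+\sum_{t=1}^{K-1}(\sigma'_t-\sigma'_{t-1})P_t
\]
is a source. It has $m=K-1$, and it is linear when $\gamma=0$. We omit the term $\eta$ of Lemma \ref{lem:N}. It is absorbed by adding $\eta$ to every $e_k$ and letting $\eta\to0$ at the end.

We check \eqref{eq:cond}. By the two lemmas, its left side is at most $|\I|\sigma_k$ for $k\ge r$, and at most $|\I|\sigma'_k+\gamma kd_k$ for $k<r$. These bounds are affine in $|\I|$, so it suffices to test $\I=\emptyset$ and $\I=\J$.

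For $\I=\emptyset$ the bound is $0$ if $k\ge r$. If $k<r$, it is $\gamma kd_k<\iota<\frac12\le e_{K-k}$.

For $\I=\J$ the right side of \eqref{eq:cond} is $1+(k-1)e_k$. If $k\ge a$, the bound is $k\sigma_k$, and equality holds by \eqref{eq:sigma}. If $k<a$, the bound is
\begin{equation}
k\sigma_k+\gamma k(d_k-d_a)=k\sigma_k+\frac{\gamma\kappa\,k(a-k)}{2(K-2)} .
\label{eq:gain}
\end{equation}
For $K\ge5$ this is at most $\frac ka+\frac{a-k}K\le1$. For $K=4$ it is at most $\frac34+\frac\kappa{16}<1$. Thus \eqref{eq:cond} holds with $\rho=1$.

By the two lemmas again, the redundancy is the sum over $k$ of the bounds for $\I=\J$. By \eqref{eq:gain} it equals
\[
\Gamma_K+\frac{\gamma\kappa}{2(K-2)}\sum_{k<a}k(a-k)=\Gamma_K+\gamma K\Delta_K .
\]
Proposition \ref{prop:code} gives the right endpoint of the interval. Memory sharing with the linear scheme of \cite{cfl} at $M=1/K$ gives the rest.
\end{IEEEproof}

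\section{Comparison with the State of the Art}
\label{sec:comparison}

The next proposition bounds all linear placements at once, including those of \cite{sg,tc,yma,zt,gv}. It also limits what any code can gain over them. We prove it in Appendix A.

\begin{proposition}
\label{prop:converse}
Let $K\ge4$ and $M\ge1/K$.
\begin{enumerate}
\item[(i)] $\Rl(M)\ge L_{\Gamma_K}(M)$.
\item[(ii)] $R^*(M)\ge L_{\Gamma_K+K/4}(M)$.
\item[(iii)] If $K=4$, then $21M+18\Rl(M)\ge32$. If $K=5$, then $44M+35\Rl(M)\ge64$.
\end{enumerate}
\end{proposition}

\begin{theorem}
\label{thm:main}
Consider two files and $K\ge4$ users, with $\Gamma_K$, $M_K$ and $\Delta_K$ as in \eqref{eq:Gamma}. For $\frac1K<M\le M_K$,
\[
L_{\Gamma_K+K/4}(M)\le R^*(M)\le L_{\Gamma_K+\Delta_K}(M)<L_{\Gamma_K}(M)=\Rl(M).
\]
On this interval, $\Rl(M)-R^*(M)$ lies between two positive absolute constants times $(KM-1)/K^3$. In particular, for two files, $\Rl=R^*$ at all cache sizes if and only if $K\le3$.
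\end{theorem}

\begin{IEEEproof}
The chain combines Propositions \ref{prop:rate} and \ref{prop:converse}. The order of the gap follows from $\Gamma_K=\Theta(K^2)$ and $\Delta_K\ge\kappa K/1024$. The case $K=1$ is trivial. For $K=2,3$, the corner points of the optimal tradeoffs found in \cite{mn,tian} are attained by the linear schemes of \cite{mn,cfl}.
\end{IEEEproof}

For reference, the Tian--Chen point $(\frac2{K-1},2-\frac4K)$ \cite{tc} lies on $L_\Gamma$ with $\Gamma=K(K+1)/4$, and no point of their family gives a larger $\Gamma$. The six-user example $(\frac12,\frac{27}{20})$ of \cite{sg} gives $\Gamma=\frac{40}7$. The first values of our constants are:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$K$ & $4$ & $5$ & $6$ & $7$ & $8$\\ \hline
Tian--Chen, $K(K+1)/4$ & $5$ & $7.5$ & $10.5$ & $14$ & $18$\\
best linear placement, $\Gamma_K$ & $5.25$ & $8.5$ & $12.5$ & $17.25$ & $22.5$\\
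$M_K$ & $4/9$ & $8/23$ & $2/7$ & $8/33$ & $14/67$\\ \hline
\end{tabular}
\end{center}

\subsection{Memory Sharing and the Size of the Gain}

For $K=4$ and $K=5$ the separation extends to the whole interval $\frac1K<M<\frac2{K-1}$. The nonlinear endpoint in Proposition \ref{prop:rate} has $M>M_K$ and lies on the line $R=2-\frac{2K-3}{K-1}M$. On that line, the inequality in Proposition \ref{prop:converse}(iii) says exactly that $M\le M_K$. So our endpoint violates this inequality, while the Tian--Chen point meets it with equality. Every other point of the segment between the two violates it as well.

The numerical gain is very small, and we have not optimized the constant in $\Delta_K$. By Proposition \ref{prop:converse}(ii), no scheme can improve its order on the interval of Theorem \ref{thm:main}. Our scheme also relies on random codebooks and long files, so it should be read as an existence result.

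\section{Conclusion}

With two files, linear placement fails to attain the optimal tradeoff for every number of users beyond three. No converse that is valid for all codes can therefore match the linear schemes just above $M=1/K$. In that range we found the linear optimum and the order of its distance from the true optimum. The exact value of $R^*(M)$ there remains open. Our results also do not decide whether nonlinear codes help with three or more files, or at a fixed cache size as $K\to\infty$.

\section*{Appendix A}

We prove Proposition \ref{prop:converse}. Write
$\TC(Y_1,\dots,Y_s|U)=\sum_iH(Y_i|U)-H(Y_1,\dots,Y_s|U)$,
and $Y_{<j}=(Y_1,\dots,Y_{j-1})$. Linearity enters only through the following lemma.

\begin{lemma}
\label{lem:rank}
Let $Y_1,\dots,Y_s$ be linear functions of a uniform vector over a finite field. Let $U_3,\dots,U_s$ be arbitrary finite random variables on the same probability space. Then
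\[
2\,\TC(Y_1,\dots,Y_s)-\sum_{i=1}^sI(Y_i;Y_{[s]\setminus\{i\}})
\le\sum_{j=3}^s\big[I(Y_j;U_j)+\TC(Y_{<j}|U_j)\big].
\]
\end{lemma}

\begin{IEEEproof}
Identify each $Y_i$ with its space of linear forms, so that entropy is proportional to dimension. Write $\theta=\TC(Y_1,\dots,Y_s)$ and put
\[
V_j=Y_j\cap\sum_{i<j}Y_i,\qquad Y_j^*=Y_j\cap\sum_{i\ne j}Y_i .
\]
Then $V_1=0$, $\sum_jH(V_j)=\theta$ and $H(Y_j^*)=I(Y_j;Y_{[s]\setminus\{j\}})$. The kernel of the sum map $\bigoplus_jY_j\to\sum_jY_j$ has dimension corresponding to $\theta$, and it lies in $\bigoplus_jY_j^*$. Hence $H(Y_1^*,\dots,Y_s^*)=\sum_jH(Y_j^*)-\theta$. Since $V_j\subseteq Y_j^*$, the left side of the lemma is at most
\[
\theta-H(V_1,\dots,V_s)=\sum_{j=3}^sI(V_j;V_{<j})
\le\sum_{j=3}^s\big[I(Y_j;U_j)+H(V_{<j}|U_j)\big].
\]
Each $V_i$ is a function of $Y_i$ and also of $Y_{<i}$. So $H(V_{<j}|U_j)\le\sum_{i<j}I(Y_i;Y_{<i}|U_j)=\TC(Y_{<j}|U_j)$.
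\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:converse}]
We use only the entropies of the caches and broadcasts. We may assume that decoding is exact: append to the broadcast a flag and, whenever some user would err, both files. This adds $o(F)$ to its entropy. We may also assume that all entropies are invariant under permuting the users and exchanging the files. For this, run all permuted versions of the code on independent parts of the files \cite{tian}. Both steps preserve linear placement.

The cut-set bound \cite{mn} gives $\rho:=2M+R-2\ge0$. After increasing $R$ slightly we may assume $\rho>0$. We measure entropy in units of $\rho F$ bits. Each file then has entropy $f=1/\rho$, each cache at most $m=M/\rho$, and each broadcast at most $2f-2m+1$. The inequality $R\ge L_\Gamma(M)$ becomes $Km-f\le\Gamma$.

\emph{Step 1: inequalities for all codes.}
For $1\le k\le K-1$, let $X_k$ be the broadcast when users $1,\dots,k$ request $A$ and the others request $B$. In this appendix $e_k$ and $b_k$ refer to the given code:
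\[
e_k=H(Z_1|X_k,A),\qquad \delta_k=1-e_k,\qquad b_k=H(B|X_k,A)=H(Z_K|X_k,A).
\]
User $1$ decodes $A$, so $m\ge H(Z_1|X_k)=H(A|X_k)+e_k$. Also $H(A|X_k)+b_k=2f-H(X_k)\ge2m-1$. Together these give the first inequality in
\begin{equation}
b_k\ge m-\delta_k,\qquad e_k+e_{K-k}\le1 .
\label{eq:pair}
\end{equation}
The second follows from $m-e_k\ge H(A|X_k,B)=b_{K-k}\ge m-\delta_{K-k}$. In particular $\delta_k\ge0$.

For $0\le j\le K-1$ put $D_j=m-H(Z_{j+1}|Z_{[j]},A)$. By the chain rule,
\begin{equation}
Km-f\le\sum_{j=0}^{K-1}D_j .
\label{eq:sum}
\end{equation}
For $0\le j\le k$ put $\tau_k(j)=je_k-H(Z_{[j]}|X_k,A)$. By symmetry and submodularity, $\tau_k$ is convex, and $\tau_k(0)=\tau_k(1)=0$. So $\tau_k(j)/(j-1)$ is nonnegative and nondecreasing for $j\ge2$. From
\[
H(Z_K|Z_{[j]},A)\ge H(Z_K|Z_{[j]},X_k,A)\ge b_k-H(Z_{[j]}|X_k,A)
\]
we obtain
\begin{equation}
D_j\le1+(j-1)e_k-\tau_k(j)=j-(j-1)\delta_k-\tau_k(j)\qquad(0\le j\le k).
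\label{eq:D}
\end{equation}
In particular $D_0\le\delta_k$, and $D_{K/2}\le(K+2)/4$ when $K$ is even.

\emph{Step 2: part (ii).}
Inequalities \eqref{eq:pair} and \eqref{eq:D} give $D_0+D_{K-1}\le K-1$ and $D_1\le1$. For $2\le k<K/2$ they give $D_k+D_{K-k}\le K-k+1$. For $K=4$ it follows that $\sum_jD_j\le\frac{11}2<\Gamma_4+1$.

For $K\ge5$ define
\[
\Gamma^0=\sum_{k=1}^h(K-k)+\frac{K+2}4\,\mathbf 1\{K\text{ even}\},\qquad
\Psi(\beta)=\binom{h+1}2\beta-\sum_{k=a}^hc_k(k\beta-1)^+ .
\]
Appendix B shows that
\begin{equation}
\Gamma_K=\Gamma^0+\max_\beta\Psi(\beta),\qquad a\ge\frac{h+1}2 .
\label{eq:max}
\end{equation}
We have found $\sum_jD_j\le\Gamma^0+h$, whereas $\Gamma_K\ge\Gamma^0+\Psi(1/h)=\Gamma^0+\frac{h+1}2$. The difference is at most $\frac{h-1}2<\frac K4$, which proves (ii).

\emph{Step 3: the consequence of linearity.}
From now on the placement is linear. Let $Y_i$ be the value of $Z_i$ with $A$ set to zero. It is a linear function of $B$, and given $A$ it is equivalent to $Z_i$.

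Let $2\le l\le k$. Apply Lemma \ref{lem:rank} with $s=l+1$ and $U_j=(A,X^{(j)})$. Here $X^{(j)}$ is a broadcast for which exactly $k$ users request $A$, among them $1,\dots,j-1$, and user $j$ requests $B$. Put $T_l=D_0+\dots+D_l$. By symmetry and \eqref{eq:pair},
\begin{gather*}
\TC(Y_1,\dots,Y_s)=T_l-sD_0,\qquad I(Y_i;Y_{[s]\setminus\{i\}})=D_l-D_0,\\
I(Y_j;U_j)=m-D_0-b_k\le\delta_k-D_0,\qquad \TC(Y_{<j}|U_j)=\tau_k(j-1).
\end{gather*}
The lemma gives $2T_l-(l+1)D_l\le2D_0+(l-1)\delta_k+\sum_{j=2}^l\tau_k(j)$. Since $D_0\le\delta_k$,
\begin{equation}
2T_l\le(l+1)D_l+(l+1)\delta_k+\sum_{j=2}^l\tau_k(j).
\label{eq:lin}
\end{equation}

\emph{Step 4: part (i) for $K\ge5$.}
Put $t=\tau_{K-1}(h)/(h-1)$ and $\omega=\delta_{K-1}+t$. Then $\tau_{K-1}(j)\le(j-1)t$ for $2\le j\le h$, and the reverse inequality holds for $j\ge h$. Let
\[
\beta=\min_{a\le k\le h}\frac{1+(k-1)e_k}{k},
\]
and let the minimum be attained at $k=l$. By \eqref{eq:D}, $D_l\le l\beta$. Use \eqref{eq:lin} with $k=K-1$. Both $l+1$ and $\binom l2$ are at most $\binom{h+1}2$, so
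\begin{equation}
T_l\le\binom{l+1}2\beta+\frac{h(h+1)}4\,\omega .
\label{eq:s1}
\end{equation}
For $1\le k<a$, inequality \eqref{eq:D} for the broadcast $X_{K-1}$ gives
\begin{equation}
D_{K-k}\le K-k-(K-k-1)\omega\le K-k-(h+1)\omega .
\label{eq:s2}
\end{equation}
For $a\le k\le h$ put $u_k=(k-1)e_k$, so that $u_k\ge(k\beta-1)^+$. By \eqref{eq:pair} and \eqref{eq:D}, we have $D_k\le1+u_k$ and $D_{K-k}\le K-k-c_ku_k$. Hence
\begin{equation}
D_{K-k}\le K-k-c_k(k\beta-1)^+\qquad(a\le k\le l).
\label{eq:s3}
\end{equation}
For $k>l$ we have $k\beta\ge l\beta\ge1$. Since $c_k\ge1$, it follows that
\begin{equation}
D_k+D_{K-k}\le k\beta+K-k-c_k(k\beta-1)^+\qquad(l<k\le h).
\label{eq:s4}
\end{equation}
Add \eqref{eq:s1}--\eqref{eq:s4}, together with the bound on $D_{K/2}$ if $K$ is even. Every $D_j$ appears exactly once, and we get
\[
\sum_jD_j\le\Gamma^0+\Psi(\beta)+(h+1)\Big(\frac h4-(a-1)\Big)\omega .
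\]
By \eqref{eq:max}, $a-1\ge\frac{h-1}2\ge\frac h4$. So the right side is at most $\Gamma_K$, and \eqref{eq:sum} proves (i).

\emph{Step 5: $K=4$.}
Take $l=2$ and $k=3$ in \eqref{eq:lin}. With $D_2\le\frac32$ and $D_3\le3-2\delta_3-\tau_3(3)$, this gives $T_2+\frac34D_3\le\frac92$. Hence $4m-f\le\frac92+\frac14D_3$. Using $D_3\le3$ we get $4m-f\le\frac{21}4=\Gamma_4$, which is (i). Using $D_3\le m$ we get $15M-4\le18\rho$, which is (iii).

\emph{Step 6: part (iii) for $K=5$.}
Take $l=2$ in \eqref{eq:lin}, and average the cases $k=3$ and $k=4$ with weights $\frac13$ and $\frac23$:
\[
T_2\le\tfrac32D_2+\tfrac12\delta_3+\delta_4+\tfrac16\tau_3(2)+\tfrac13\tau_4(2).
\]
By \eqref{eq:pair} and \eqref{eq:D}, we have $D_2\le1+\delta_3$, $D_3\le3-2\delta_3-\tau_3(3)$ and $D_4\le4-3\delta_4-\tau_4(4)$. Thus $T_2+D_3+\frac13D_4\le\frac{35}6$. With $D_4\le m$ and \eqref{eq:sum}, this gives $26M-6\le35\rho$, which is (iii).
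\end{IEEEproof}

\section*{Appendix B}

We verify the properties of the parameters \eqref{eq:sigma} and \eqref{eq:Gamma}. For $K=4$ we have $\sigma=(\frac34,\frac34,1)$, and all claims are immediate. Let $K\ge5$, so that $h\ge2$.

\emph{The number $a$.}
For $2\le k\le h$ we have $kc_k\ge K-k\ge h+1$. Thus $\sum_{k=2}^hkc_k\ge(h-1)(h+1)\ge\binom{h+1}2$, and $a$ exists. By maximality,
\[
(h-a)(h+1)\le\sum_{k=a+1}^hkc_k<\binom{h+1}2 .
\]
So $a>h/2$, that is, $a\ge\frac{h+1}2\ge\frac K4$.

\emph{Proof of \eqref{eq:mono}.}
We have $\sigma_1=\dots=\sigma_h=\frac1a\le\frac12$. For $a\le k\le h$ we have $k-a\le\frac{k-1}2$, so $e_k\le\frac1{2a}\le\frac14$. For $1\le k\le h$ put
\[
p_k=1-\sigma_{K-k}=e_k\,\frac{K-k-1}{K-k}\in[0,\tfrac14].
\]
Then $p_k=0$ for $k\le a$. For $a<k<h$,
\[
\frac{p_{k+1}}{p_k}=\Big(1+\frac{a-1}{k(k-a)}\Big)\Big(1-\frac1{(K-k-1)^2}\Big)
\ge\Big(1+\frac1{k^2}\Big)\Big(1-\frac1{(k+1)^2}\Big)>1 .
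\]
Hence $\frac34\le\sigma_{K-h}\le\dots\le\sigma_{K-1}=1$. If $K$ is odd, then $r=K-h$, and \eqref{eq:mono} follows. If $K$ is even, the one remaining term is $\sigma_r=\sigma_{K/2}=\frac12+\frac1K<\frac34$, and \eqref{eq:mono} follows again.

\emph{Proof of \eqref{eq:max}.}
For $k\le h$, the term $(K-k)\sigma_{K-k}$ equals $K-k$ if $k\le a$, and equals $K-k-c_k(\frac ka-1)$ otherwise. Summing all terms gives $\Gamma_K=\Gamma^0+\Psi(1/a)$. The function $\Psi$ is concave. By the choice of $a$, its slope is positive just to the left of $1/a$ and nonpositive just to the right. So its maximum is $\Psi(1/a)$.

Finally, $0\le\Psi(1/a)\le\binom{h+1}2/a\le h$ and $\Gamma^0=\frac38K^2+O(K)$. Therefore $\Gamma_K=\frac38K^2+O(K)$ and $M_K\sim\frac8{5K}$.

\end{document}
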